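# MONOTONE PREDICTION OF PARTIALLY ORDERED OUTCOMES FROM THREE ATTRIBUTES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction rule is monotone if raising the attributes never strictly lowers the predicted outcome. This paper determines how many numerical attributes make the best monotone rule hard to find, for every fixed finite partial order of outcomes. The problem is polynomial for two attributes, and for interval orders. For every other order, three attributes exclude a polynomial-time approximation scheme for the number of errors unless P = NP. Under the exponential time hypothesis, they exclude a scheme running in time $2^{O(N^{1-\eta})}$ on $N$ observations, for any $\eta>0$.

Three attributes also suffice for an optimal inapproximability result. If each attribute vector is observed once and every error costs between 1 and an integer $\kappa$, then ratio $\kappa$ is attainable for all orders. Every smaller ratio is NP-hard, with three attributes, for some fixed order and penalty.

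**Key words.** monotone regression, partial order, order dimension, inapproximability

**AMS subject classifications.** 06A07, 68Q17, 90C27

## 1. Introduction.

Boros, Hammer, and Hooker [6] studied the prediction of partially ordered outcomes from observations that may contradict one another, and looked for conditions under which the best monotone prediction can be computed efficiently. In their formulation the attribute vectors may form any partial order. Actual data often have only a few attributes, and then the order is very special. We ask how much this helps.

Suppose that a plant records the temperature, vibration, and load of a machine whenever it fails. The failure is later classified as a minor or major electrical fault, or a minor or major mechanical fault. Faults of one kind are ordered by severity, while faults of different kinds are incomparable. A sensible rule may change the predicted kind as the readings rise, but should not replace a major fault by a minor one of the same kind. The plant wants the sensible rule that misclassifies the fewest records.

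One might expect three readings to make this manageable. The boundary of an upper set in three dimensions is a surface, and the graphs whose incidence orders have dimension at most three are exactly the planar graphs [21]. Planar problems commonly have approximation schemes [1], and exact algorithms exponential only in $\sqrt N$. We show that, under the usual complexity assumptions, the plant's problem has neither. The electrical and mechanical boundaries can cross along a line, forming the pages of a book, and three pages can carry a probabilistically checkable proof.

We then amplify this hardness without adding attributes. For data without repeated vectors, a simple method is to ignore the sizes of the penalties and minimize the number of errors. We prove that, unless P = NP, no polynomial algorithm has a better guarantee for all outcome orders and penalties, even with three attributes.

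The results are stated in §2, and the algorithms are given in §3. In §4 we construct hard constraint systems whose incidences preserve a linear order. In §5 we place them in three dimensions, and in §6 we carry out the amplification.

## 2. Problem statement and main results.

Let $X$ and $V$ be finite partially ordered sets of attribute vectors and outcomes. An instance has *$d$ attributes* if $X\subset\mathbb Q^d$ with the coordinatewise order. Outcome $\alpha$ has been observed $\mu(x,\alpha)$ times at $x$, and $N$ is the total number of observations. Predicting $\beta$ when $\alpha$ is observed costs $c_{\beta,\alpha}$.

A function $f:X\to V$ is *$V$-monotone* if $x\preceq y$ implies $f(x)\not\succ f(y)$. We seek such a function minimizing

$$\sum_{x\in X}h_x(f(x)),\qquad\text{where } h_x(\beta)=\sum_{\alpha\in V}c_{\beta,\alpha}\,\mu(x,\alpha).\tag{2.1}$$

The penalty is *$\kappa$-bounded* if $c_{\alpha,\alpha}=0$ and $1\le c_{\beta,\alpha}\le\kappa$ for $\beta\ne\alpha$. For $\kappa=1$, (2.1) counts errors.

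An *interval order* is one represented by real intervals $[l_\alpha,r_\alpha]$, with $\alpha\prec\beta$ exactly when $r_\alpha<l_\beta$. By Fishburn's theorem [12], every other finite order contains four elements whose only relations are

$$a\prec b,\qquad a'\prec b'.\tag{2.2}$$

We use the exponential time hypothesis (ETH) in the form that 3SAT with $n$ clauses cannot be solved in time $2^{o(n)}$ [15].

THEOREM 1. *Fix the outcome order $V$ and the number $d$ of attributes.*

(i) *If $V$ is an interval order or $d\le2$, then* (2.1) *can be minimized in polynomial time, for arbitrary rational costs $h_x$.*

(ii) *In all other cases, for every $0<\eta<1$ there is $\epsilon>0$, depending only on $\eta$, such that approximating the least number of errors within $1+\epsilon$ is NP-hard and, under ETH, impossible in time $2^{O(N^{1-\eta})}$. This holds with at most two observations per vector.*

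Exhaustive search takes time $2^{O(N)}$, so the exponent in (ii) is nearly the best possible.

THEOREM 2. *Let $\kappa$ be a positive integer.*

(i) *For $\kappa$-bounded penalties, with arbitrary $X$ and $V$ given as input,* (2.1) *can be approximated within $\kappa$ in polynomial time if the observations at each vector agree. For arbitrary observations, a randomized polynomial algorithm has expected ratio at most $\kappa+\frac12$.*

(ii) *For every $1\le\rho<\kappa$ there are a fixed order $V$ and a fixed $\kappa$-bounded metric penalty for which ratio $\rho$ is NP-hard, with three attributes and one observation per vector.*

(iii) *For every $\delta>0$ there is a fixed order $V$ for which it is NP-hard, with three attributes and repeated observations allowed, to attain a fraction $\delta$ of the largest possible number of correct predictions.*

For linearly ordered outcomes, (2.1) is a minimum cut problem [6]. In that setting, minimizing the number of errors is also known to be an antichain problem [11], [22], and Theorem 2(i) builds on this idea.

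For general $V$, our problem is a minimum cost homomorphism problem with a reflexive target. The exact complexity of such problems is classified in [13], and approximation is studied in [19]. Those papers allow arbitrary digraphs as inputs, so their hardness results do not apply directly to partial orders, still less to orders of dimension three.

The closest structural results are the monotone expanders of Bourgain and Yehudayoff [7] and the three-page expanders derived from them in [9]. These exclude small separators but do not give hardness of approximation. Under ETH, Bonnet, Dumas, and Duron [5] prove inapproximability of independent set in the related class of graphs of bounded twin-width.

Theorem 1 also corrects a statement in [6], where a polynomial algorithm is asserted for all *aligned* orders. An example given there has the relations $\nu_0\prec\nu_2,\nu_4$ and $\nu_1\prec\nu_2,\nu_3$. It contains (2.2), so the assertion would imply P = NP. The gap is in Theorem 3 of [6]: for $x\prec y$, the feasible assignment $f(x)=\nu_3$, $f(y)=\nu_0$ corresponds to no closed set of the auxiliary graph. That construction is valid for linear orders, and we recover the conclusion of [6] for interval orders from this case.

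## 3. Antichains and tractable cases.

Suppose that each $x\in X$ has a *list* $\Lambda(x)\subseteq V$. An *item* is a pair $(x,\alpha)$ with $\alpha\in\Lambda(x)$. Write

$$(x,\alpha)\lhd(y,\beta)\quad\text{if } x\preceq y\text{ and }\alpha\succ\beta.$$

This is a strict partial order. Two items *conflict* if they are comparable in it, and antichains of items always refer to this order.

LEMMA 1. *A set of items with at most one at each point extends to a $V$-monotone function if and only if it is an antichain. The extension can be found in polynomial time.*

*Proof.* Necessity is immediate. For sufficiency, assign the missing points one at a time. If no assigned point lies below $x$, give $x$ a minimal element of $V$. Otherwise give it a maximal element $f(z)$ among the values assigned below it. No value below $x$ exceeds $f(z)$. If $y\succ x$ is assigned, then $z\prec y$, and so $f(z)\not\succ f(y)$. □

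*Proof of Theorem* 1(i). Let $V$ be an interval order. Then $f$ is $V$-monotone exactly when $l_{f(x)}\le r_{f(y)}$ for all $x\preceq y$. This holds exactly when some nondecreasing map $t$ from $X$ to the set of left endpoints has $t(x)\in[l_{f(x)},r_{f(x)}]$ for all $x$. For necessity, take $t(y)=\max_{x\preceq y}l_{f(x)}$. It therefore suffices to minimize

$$\sum_x\min\{h_x(\alpha): l_\alpha\le t(x)\le r_\alpha\}$$

over nondecreasing $t$. This is the linearly ordered case of [6].

For $d\le2$, process the points in lexicographic order. For each outcome $\alpha$, record the least second coordinate of a processed point assigned $\alpha$, or $\infty$ if there is none. The next point $(x_1,x_2)$ may receive $\beta$ exactly when every $\alpha\succ\beta$ has record greater than $x_2$. Dynamic programming over the at most $(|X|+1)^{|V|}$ records finds the optimum. □

*Proof of Theorem* 2(i). An antichain of maximum weight can be found by network flow. If the observations at each vector agree, use them as weighted items. By Lemma 1 we obtain a function with the fewest errors, and its penalty is at most $\kappa$ times the optimum.

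In general, let $W_x=\sum_\alpha\mu(x,\alpha)$, which we may assume positive. Put $\rho=\kappa+\frac12$, $\phi(0)=0$, and

$$\phi(p)=\max\Big\{0,\frac{\rho p-1/2}{\kappa-1+p}\Big\}=\max\Big\{0,\;p-\frac{(1-p)(1/2-p)}{\kappa-1+p}\Big\}\qquad(0<p\le1).$$

The frequencies $p_\alpha=\mu(x,\alpha)/W_x$ satisfy $\sum_\alpha\phi(p_\alpha)\le1$. Indeed, $\phi\le1$, and $\phi(p)\le p$ for $p\le1/2$. If one frequency $p$ exceeds $1/2$ and another, $p'\le1-p$, has $\phi(p')>0$, the second formula gives $p'-\phi(p')\ge\phi(p)-p$.

At each $x$, draw one outcome $\alpha_x$, choosing each $\alpha$ with probability at least $\phi(p_\alpha)$. Give $(x,\alpha_x)$ weight $\kappa W_x-h_x(\alpha_x)$ and extend a heaviest antichain. The resulting penalty is at most $\kappa N$ minus the weight of that antichain.

The drawn items that agree with an optimal function $f^*$ form an antichain. Hence the expected penalty is at most $\sum_xW_x(\kappa-q_x(\kappa-u_x))$, where $q_x=\Pr[\alpha_x=f^*(x)]$ and $u_x=h_x(f^*(x))/W_x$. With $p=p_{f^*(x)}$ we have $u_x\ge1-p$. The expression $\kappa-q_x(\kappa-u)-\rho u$ decreases in $u$, and it is nonpositive at $u=1-p$ because $q_x\ge\phi(p)$. Each summand is therefore at most $\rho h_x(f^*(x))$. □

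## 4. Ordered games.

Let $U$ and $W$ be linearly ordered. An *increasing matching* is the graph of a strictly increasing partial map from $U$ to $W$. A *$D$-ordered game* is a bipartite graph $(U,W,E)$ without isolated vertices, with a partition of $E$ into at most $D$ increasing matchings and a map $\pi_e:[D]\to[D]$ for each edge. A labeling $\ell:U\cup W\to[D]$ satisfies $e=uw$ if $\pi_e(\ell(u))=\ell(w)$. The *value* is the largest fraction of edges satisfied by a labeling.

THEOREM 3. *For every $\eta>0$ there are $D$, $\epsilon>0$, and a polynomial reduction taking a* 3CNF *formula with $n$ clauses to a $D$-ordered game with $O(n^{1+\eta})$ vertices. The value is* 1 *if the formula is satisfiable and at most $1-\epsilon$ otherwise.*

We use three published results.

**(F1)** [3], [8], [17]. A 3CNF formula with $n$ clauses can be transformed in polynomial time into one with $n(\log n)^{O(1)}$ clauses, each variable occurring a bounded number of times. Satisfiability is preserved. If the original is unsatisfiable, every assignment violates a fixed positive fraction of the new clauses.

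**(F2)** [2], [8]. For fixed $\delta>0$, a Boolean circuit can be transformed in polynomial time into a list of tests, each reading a bounded number of bits of the input $y$ and of an auxiliary string. If $y$ is accepted, some auxiliary string passes all tests. If $y$ has relative distance at least $\delta$ from every accepted input, every auxiliary string fails at least half of them.

**(F3)** [7]. There are constants $D_0$ and $\theta>0$ such that, for every $s$, one can construct in polynomial time a graph on $[s]$ that is the union of $D_0$ strictly increasing partial maps, and in which at least $\theta|S|$ edges leave each set $S$ with $|S|\le s/2$.

We first confine the tests to lines of a grid. Routing is a standard device for keeping such proofs short; see [18].

LEMMA 2. *For each $t$ there are constants $Q$ and $\epsilon_1>0$ with the following property. From a formula with $n$ clauses one can construct in polynomial time a grid $Z=[k]^t$ of size $n(\log n)^{O(1)}$, and tests on a bounded number of Boolean tables indexed by $Z$, such that:*

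(a) *Each table has one designated coordinate, its axis.*

(b) *There is one test for each $z\in Z$. It reads $F_1(z^1),\dots,F_Q(z^Q)$, where the table $F_q$ does not depend on $z$, and $z^q$ agrees with $z$ outside the axis of $F_q$.*

(c) *If the formula is satisfiable, some tables pass all tests. Otherwise all tables fail at least $\epsilon_1|Z|$ tests.*

*Proof.* Apply (F1) and identify the literal occurrences, padded by at most a constant factor, with $Z$. Let $\sigma$ cycle through the three occurrences of each clause, and let $\tau$ cycle through the occurrences of each variable. Both fix the padding.

For a table $F$ of truth values of the variables, the basic test at an occurrence $z$ checks that $F(z)=F(\tau z)$, and that $F(z),F(\sigma z),F(\sigma^2z)$ satisfy its clause. Since occurrences are bounded, a constant fraction of these tests fail when the formula is unsatisfiable.

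Every permutation of $[k]^t$ is an efficiently computable product $\rho_1\circ\dots\circ\rho_{2t-1}$ of permutations that each change one coordinate [4]. Indeed, König's edge-coloring theorem factors a permutation of $A\times B$ into three that change only $A$, $B$, and $A$, and one recurses on $B$.

Factor each $\pi\in\{\sigma,\sigma^2,\tau\}$ in this way, and introduce tables $F_{\pi,0},\dots,F_{\pi,2t-1}$. At $z$, check

$$F_{\pi,0}(z)=F(z),\qquad F_{\pi,l}(z)=F_{\pi,l-1}(\rho_lz)\quad(1\le l<2t),$$

and perform the basic test with $F_{\pi,2t-1}(z)$ in place of $F(\pi z)$. Each table is read away from $z$ in at most one direction, which we take as its axis. If a fraction $\delta$ of the tests fail, $F_{\pi,2t-1}$ differs from $F\circ\pi$ on a fraction at most $2t\delta$. Then $F$ fails a fraction at most $(6t+1)\delta$ of the basic tests, which proves (c). □

*Proof of Theorem* 3. Apply Lemma 2 with $t>6/\eta$. We may assume that $k$ is large.

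*Step* 1: *Reading a polynomial by translations.* For a prime $p$ and an integer $m$, order the boxes

$$B=\{0,\dots,mp-1\}^m,\qquad B^+=\{0,\dots,(m+1)p-1\}^m$$

lexicographically. Note that $|B^+|\le3|B|$. For $\xi\in\mathbb F_p^m$ and $j\in\mathbb F_p^*$, let $s_j(\xi)\in\{0,\dots,p-1\}^m$ represent $\xi/j$. The integer translation $v\mapsto v+s_j(\xi)$ is strictly increasing from $B$ to $B^+$. For every polynomial $P$ over $\mathbb F_p$,

$$P\big(j(v+s_j(\xi))\big)=P(\xi+jv).\tag{4.1}$$

As a polynomial in $j$, the right side has degree at most $\deg P$ and constant term $P(\xi)$.

We use (4.1) twice, in the usual pattern of proof composition. First take $g=\lceil\log k\rceil$, $m=\lceil\log k/\log g\rceil$, and a prime $p$ with $2mg<p\le4mg$. Then $|B^+|\le k^5$. Identify $[k]$ with a subset of $\{0,\dots,g-1\}^m$. Every Boolean function on $[k]$ then extends to a polynomial of degree at most $mg$.

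Let $H:\mathbb F_p\to\{0,1\}^L$, with $L\le2p$, be a Hadamard code of relative distance $1/2$, and put $I=\mathbb F_p^*\times[L]$. Encode a univariate polynomial of degree at most $mg$ by applying $H$ to its values on $\mathbb F_p^*$. These codewords in $\{0,1\}^I$ have relative distance at least $1/4$.

Let $C_z$ be a circuit accepting $y\in\{0,1\}^{[Q]\times I}$ exactly when its $Q$ blocks are codewords whose constant terms are bits satisfying the test at $z$. Its size is polynomial in $\log k$. Apply (F2) with $\delta=1/(16Q)$. By repeating the lists of tests cyclically, we index all of them by one set $R$. The rejected fraction remains at least $1/4$. The input and auxiliary string together have at most $(\log k)^C$ positions, for a constant integer $C$.

For the second use of (4.1), take $m'=2C\lceil\sqrt{\log k}\rceil$ and a fixed prime $p'>2C+1$. Call the boxes $B'$ and $B'^+$, and the shifts $s'_j$. The boxes have size $k^{o(1)}$. Identify the positions with distinct vectors of weight $2C$ in $\{0,1\}^{m'}$. Any bit string on these positions extends to a polynomial of degree at most $2C$, by using one monomial for each position.

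*Step* 2: *The composed tests.* For each table $F$ with axis $a$, introduce a Boolean table $A_F(z_{-a},i,v)$, where $z_{-a}$ omits coordinate $a$, $i\in I$, and $v\in B^+$. Introduce also a table $T(z,v,w)\in\mathbb F_{p'}^{2C+1}$, where $v\in B$ and $w\in B'^+$.

To *decode* a position $\xi$ at $(z,v,w)$, with $w\in B'$, read component $j$ of $T(z,v,w+s'_j(\xi))$ for $j=1,\dots,2C+1$. Interpolate at $j=0$, and return the bit 1 if the result is nonzero and 0 otherwise.

There is one test for each

$$\omega=(z_1,\dots,z_t,i,r,v,w)\in\Omega=[k]^t\times I\times R\times B\times B'.$$

Write $i=(j,l)$. The test decodes the bits read by test $r$ of $C_z$ and checks that they pass. For each $q\le Q$, with $a$ the axis of $F_q$, it also decodes $y(q,i)$ and checks that

$$y(q,i)=A_{F_q}\big(z_{-a},\,i,\,v+s_j(z^q_a)\big).\tag{4.2}$$

Each test makes a bounded number $Q'$ of reads, and $|\Omega|\le k^{t+6}=O(n^{1+\eta})$.

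Suppose that the formula is satisfiable. Let $P$ extend $F$ along the line specified by $z_{-a}$, and let $A_F(z_{-a},(j,l),v)$ be bit $l$ of $H(P(jv))$. By (4.1), for each $(z,v)$ the right sides of (4.2) form a string accepted by $C_z$. Extend this string and its auxiliary string to a polynomial $P'$, and put $T(z,v,w)=(P'(jw))_j$. By (4.1) again, all tests pass.

Suppose that the formula is unsatisfiable. Fix arbitrary tables, and fix $v$ and $w$. Define $F(z)$ as the constant term of a codeword nearest to

$$\big(A_F(z_{-a},(j,l),v+s_j(z_a))\big)_{(j,l)\in I},$$

replacing it by 0 if it is not a bit. These tables fail the test of Lemma 2 for at least $\epsilon_1|Z|$ points $z$. For such a point, the right sides of (4.2) form a string at relative distance at least $1/(8Q)$ from every accepted input. Otherwise each block would be at distance less than $1/8$ from the corresponding accepted codeword, and the test at $z$ would pass.

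Decoding at $(z,v,w)$ gives a string $y$ and an auxiliary string, neither depending on $i$ or $r$. Either (4.2) fails for a fraction at least $1/(16Q)$ of the indices $i$, or $y$ is $1/(16Q)$-far from every accepted input and at least a quarter of the indices $r$ reject. Thus at least $\epsilon_2|\Omega|$ tests fail, where $\epsilon_2=\epsilon_1/(16Q)$.

*Step* 3: *Ordered copies.* We now replace table entries by expanders, as in [17]. The compatibility of this operation with monotonicity goes back to [10].

For $A_F$, enlarge the coordinate $v$ of $\Omega$ to $B^+$, and call $z_a,r,w$ *free*. For $T$, enlarge $w$ to $B'^+$, and call $i,r$ free. For each table, introduce a variable at every point of its enlarged set, and order these points lexicographically. Regard the variable as a copy of the entry obtained by deleting the free coordinates.

Each read of test $\omega$ can be directed to the copy obtained by adding to one coordinate of $\omega$ a shift that depends only on earlier coordinates. The resulting map from tests to copies is strictly increasing.

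On every line in a free coordinate, impose equalities along the graph (F3). Applying one of its partial maps to that coordinate, and fixing the others, is again strictly increasing. We thus have boundedly many ordered families of constraints, $O(|\Omega|)$ constraints in all. Within a family, each read is a strictly increasing function of the constraint.

Consider a line with $s$ copies and $e$ violated equalities. The value classes other than a largest one contain at most $2e/\theta$ copies in total. Two independent random copies on the line therefore differ with probability at most $4e/(\theta s)$.

Now choose a random copy of a table and resample its free coordinates one after another. If $e^*$ equalities of that table are violated, the value changes with probability at most $4e^*/\theta$ divided by the number of copies. Some fixed choice of the free coordinates therefore defines a table from which at most $4e^*/\theta$ copies differ. Each copy is read by at most $Q'$ tests. In the unsatisfiable case, it follows that

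$$\#\{\text{violated tests}\}+\frac{4Q'}{\theta}\,\#\{\text{violated equalities}\}\ge\epsilon_2|\Omega|.$$

Finally, let $U$ be the constraints, listed family by family, and let $W$ be the copies that are read, listed table by table. Join each constraint to its variables. A label of a constraint names one of its satisfying assignments, and $\pi_e$ gives the value of the variable. If some constraint has no satisfying assignment, the formula is unsatisfiable and we output a fixed game of value less than 1.

Each family and read gives an increasing matching; a repeated edge is kept only once. For any labeling of $W$, every violated constraint has an unsatisfied edge. The theorem follows. □

COROLLARY 1. *For every $\delta>0$ there is $D$ such that it is NP-hard to distinguish $D$-ordered games of value* 1 *from those of value at most $\delta$.*

*Proof.* By Raz's theorem [20], for fixed alphabet and value at most $1-\epsilon$, the value of the $s$-fold product game tends to zero uniformly as $s$ grows. Order $U^s$ and $W^s$ lexicographically. A product of increasing matchings is increasing, so the product of a $D$-ordered game is $D^s$-ordered. □

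## 5. Fences in three dimensions.

A matching on a linearly ordered set is *noncrossing* if it has no edges $st$ and $s't'$ with $s<s'<t<t'$. Let $\operatorname{ind}(G)$ denote the independence number of $G$. The next lemma adapts Kannan's unraveling [16]; see also [9].

LEMMA 3. *Let $H$ be a loopless ordered graph that is the union of $K$ strictly increasing partial maps $\psi_1,\dots,\psi_K$. One can construct in polynomial time an ordered graph $G$ on $(8K-1)|H|$ vertices, partitioned into three noncrossing matchings, with*

$$\operatorname{ind}(G)=(4K-1)|H|+\operatorname{ind}(H).$$

*Proof.* Replace each vertex $x$ by a path $x_1,\dots,x_{8K-1}$, and join $x_{8j-7}$ to $\psi_j(x)_{8j-3}$. An independent set can contain $4K$ vertices of a path only by taking all the odd ones. The $4K-1$ even vertices have no neighbors outside the path. This gives the formula.

Arrange the vertices in $2K$ blocks. Block $l$ contains the consecutive groups $x_{4l-3},\dots,x_{4l}$, omitting $x_{8K}$. The groups appear in increasing order of $x$ for odd $l$, and in decreasing order for even $l$. Color the edges of each path periodically $1,3,2,1,2,3,1,2$, and give all other edges color 3.

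Each color class is a matching. An edge within a group joins consecutive vertices and crosses nothing. Two other edges of one color either join the same two consecutive blocks, in which case they are nested, or join disjoint pairs of consecutive blocks. □

We place the vertices on a line, the *spine*, by putting $p_s=(s,-s,0)$.

LEMMA 4. *Let $M_1$ and $M_2$ be noncrossing matchings on a finite set of integers. Suppose that each $p_s$ is designated low or high, and that each edge has one end of each kind. One can replace every edge by a path with six new points of $\mathbb Q^3$, alternating between low and high, so that a low point lies below a high point exactly when they are consecutive on one of the paths. Different applications can be given disjoint sets of new points.*

We call these paths *fences*.

*Proof.* For an interval $J=[l,r]$ and a *level* $z$, put

$$\mathrm{lo}(J,z)=(l,-r,z),\qquad \mathrm{hi}(J,z)=(r,-l,z).$$

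Then

$$\mathrm{lo}(J,z)\preceq\mathrm{hi}(J',z')\iff J\cap J'\ne\emptyset\text{ and }z\le z'.\tag{5.1}$$

The point $p_s$ has interval $\{s\}$ and level 0, whichever its kind.

Fix $0<\lambda<1/4$. For an edge of $M_1$ with low end $s$ and high end $t$, let $h=|s-t|$, and let $J$ be the interval between $s-\lambda$ and $t-2\lambda$. Its fence is

$$\begin{gathered}p_s,\quad \mathrm{hi}([s-\lambda,s],0),\quad \mathrm{lo}(\{s-\lambda\},-h),\quad \mathrm{hi}(J,-h),\\ \mathrm{lo}(\{t-2\lambda\},-h),\quad \mathrm{hi}([t-2\lambda,t-\lambda],0),\quad \mathrm{lo}([t-\lambda,t],0),\quad p_t.\end{gathered}$$

For $M_2$, exchange low and high, and reverse the signs of $\lambda$ and of the levels. Consecutive points satisfy (5.1).

Conversely, consider a low point below a high one. Suppose that both have level 0. Their intervals lie near the same integer $s$, and belong to the sequence

$$[s-2\lambda,s-\lambda],\quad[s-\lambda,s],\quad\{s\},\quad[s,s+\lambda],\quad[s+\lambda,s+2\lambda].$$

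The kinds alternate along this sequence. Its only intersecting nonconsecutive members have the same kind, so the two points are consecutive.

Suppose that the low point has negative level $-h$. It belongs to an edge $e\in M_1$, and its interval is a single number in $(s-\frac12,s)$ for an end $s$ of $e$. At level 0, only the interval of its neighbor contains this number. High points at positive levels have singleton intervals just to the right of integers, which miss it. If the interval $J'$ of another edge $e'\in M_1$ contains the number, then $s$ lies strictly between the ends of $e'$. Hence $e$ is nested in $e'$, and the level of $J'$ is less than $-h$. So the low point lies below only its two neighbors.

In the remaining case the high point has positive level, and the argument is symmetric.

Finally, a point determines its interval and level. Every new point has an endpoint at distance $\lambda$ or $2\lambda$ from the nearest integer, and no other nonzero distance occurs. Taking $\lambda=5^{-j}$ in the $j$th application keeps the new points distinct. □

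*Proof of Theorem* 1(ii). It suffices to treat $d=3$. Take the game of Theorem 3, and let $\nu$ be its number of vertices. Form a graph $H$ on $(U\cup W)\times[D]$. Join different labels of the same vertex, and join $(u,\sigma)$ to $(w,\tau)$ when $uw\in E$ and $\pi_{uw}(\sigma)\ne\tau$. In lexicographic order, $H$ is a union of boundedly many strictly increasing partial maps.

If the value is 1, then $\operatorname{ind}(H)=\nu$. An independent set of size $\nu-s$ gives a labeling violating at most $Ds$ edges, and $|E|\ge\nu/2$. So if the value is at most $1-\epsilon$, then $\operatorname{ind}(H)\le\nu-\epsilon\nu/(2D)$.

Lemma 3 gives a graph $G=M_1\cup M_2\cup M_3$. Choose outcomes as in (2.2). Being a union of two matchings, $M_1\cup M_2$ is bipartite, so Lemma 4 applies to it. Record one observation $b$ at each low point and one observation $a$ at each high point.

Apply Lemma 4 again to $M_3$ alone, on the ends of its edges, designating one end of each edge low and the other high. Record $b'$ at the low points and $a'$ at the high points. Only spine points can receive two observations.

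Join two observations if they conflict or lie at the same point. The resulting graph $G'$ is $G$ with each edge of $M_1\cup M_2$ subdivided six times and each edge of $M_3$ subdivided eight times. Subdividing an edge twice raises the independence number by one. Therefore

$$\operatorname{ind}(G')=\operatorname{ind}(G)+3|M_1|+3|M_2|+4|M_3|.$$

By Lemma 1, the least number of errors is $N-\operatorname{ind}(G')$, where $N=O(\nu)$. It equals a computable number at most $N$ in the satisfiable case, and exceeds that number by $\Omega(N)$ otherwise. This proves NP-hardness for some ratio greater than 1 depending only on $\eta$.

Since $N=O(n^{1+\eta})$, an algorithm achieving this ratio in time $2^{O(N^{1-\eta})}$ would solve 3SAT in time $2^{O(n^{1-\eta^2})}$. □

## 6. Optimal ratios via lexicographic powers.

A set of items *covers* a point if it contains an item there. By Lemma 1, the most points that an antichain can cover equals the most lists that a $V$-monotone function can meet.

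THEOREM 4. *For every $\delta>0$ there is a finite order $V$ for which the following cases of list instances with three attributes are NP-hard to distinguish: some antichain covers all points, or every antichain covers at most a fraction $\delta$ of them.*

We shall substitute an instance repeatedly into its own points. Coverage does not multiply under this operation. An antichain may contain several items at one point, and each of them gives a separate attempt at the substituted instance. We arrange that the number of attempts cannot grow on average and, for a negative instance, cannot remain constant. It must then usually fall to zero. The recursive use of a covering instance is in the spirit of Halperin and Krauthgamer [14].

Given antichains $A_1,\dots,A_m$, let $n(p)$ be the number of them containing the item $p$. The *load* of a point is the sum of $n(p)$ over its items.

LEMMA 5. *For each $D$ there are a finite order $V$ and a polynomial construction taking a $D$-ordered game to a list instance $X\subset\mathbb Q^3$ with the following properties.*

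(a) *Each list is an antichain of $V$, and distinct comparable points have disjoint lists.*

(b) *Every antichain of items has size at most $|X|$.*

(c) *If the game has value* 1, *some antichain covers $X$.*

(d) *If the value is at most $1/(2M)$ and $1\le m\le M$, then any $m$ antichains give at least $\gamma|X|$ points a load different from $m$, where $\gamma=1/(20D^2)$.*

*Proof.* Place $U$ in increasing order along the spine, followed by $W$ in decreasing order. Each matching of the game becomes noncrossing. For a vertex $v$ at position $s$, create the chain of points

$$v^\sigma=\Big(s,-s,-1+\frac{\sigma}{D+1}\Big)\quad(\sigma\in[D]),\qquad v^*=p_s.$$

The point $v^\sigma$ has two items, $\mathrm{pick}(v,\sigma)$ and $\mathrm{no}(v,\sigma)$. The point $v^*$ has the $D$ items $\mathrm{yes}(v,\sigma)$.

A *page* is a pair consisting of a matching of the game and a label $\sigma$. For each page, apply Lemma 4 to its matching, taken as $M_1$, with the ends in $W$ low. We say that the fence of $e=uw$ on this page is *attached* to $\mathrm{no}(w,\pi_e(\sigma))$ and to $\mathrm{yes}(u,\sigma)$. Call its new points $q_1,\dots,q_6$, starting at $w$. On page $j$, the new high points have list $\{a_j,a'_j\}$ and the new low points have list $\{b_j,b'_j\}$.

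The outcome of $\mathrm{pick}(v,\sigma)$ is $P_\sigma$. The outcomes of $\mathrm{no}(v,\sigma)$ and $\mathrm{yes}(v,\sigma)$ are $O_{\sigma,J}$ and $Y_{\sigma,J}$, where in each case $J$ is the set of pages with a fence attached to that item. The relations of $V$ are the chain $P_1\succ\dots\succ P_D$ together with

$$O_{\sigma,J}\succ Y_{\sigma,J'},\qquad b_j\succ a_j,\qquad b'_j\succ a'_j,$$

$$O_{\sigma,J}\succ a_j\quad\text{and}\quad b_j\succ Y_{\sigma,J}\qquad(j\in J).$$

No outcome outside the chain occurs on both sides of a relation. So this is a partial order, and it depends only on $D$.

No fence point has a level in $(-1,0)$, so $v^\sigma$ lies below the same high points as $v^*$. Points at different spine positions are incomparable. By Lemma 4, the conflicts are exactly these:

- any two pick items of one vertex;
- $\mathrm{no}(v,\sigma)$ with $\mathrm{yes}(v,\sigma)$;
- $b_j$ with $a_j$, and $b'_j$ with $a'_j$, at consecutive new points of a fence;
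- the attached no item with $(q_1,a_j)$, and the attached yes item with $(q_6,b_j)$.

For (a), the lists are antichains, and those of one vertex are disjoint. New points sharing an outcome have the same page and kind. If two of them were comparable, they would have two common neighbors by Lemma 4, which is impossible in a disjoint union of paths.

For (b), partition the items into chains. Each vertex has $D+1$ points and supplies $D+1$ chains, namely its pick items and its no–yes pairs. Each of the pairs $q_1q_2$, $q_3q_4$, $q_5q_6$ supplies two chains. There are $|X|$ chains in all.

For (c), let $\ell$ satisfy the game. Choose the pick and yes items of $(v,\ell(v))$, and the no items of all other labels. Consider the fence for $e=uw$ and $\sigma$. If $\ell(u)=\sigma$, its no item is not chosen, and we use $a_j$ and $b'_j$ throughout the fence. Otherwise its yes item is not chosen, and we use $a'_j$ and $b_j$. No chosen items conflict.

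For (d), call $e=uw$ *good* if all points of $u$, of $w$, and of its $D$ fences have load $m$. Conflicting items satisfy $n(p)+n(p')\le m$. Along the fence for $\sigma$ of a good edge, with $\tau=\pi_e(\sigma)$, we obtain

$$n(\mathrm{no}(w,\tau))\le n(q_1,a'_j)\le n(q_2,b_j)\le\dots\le n(q_6,b_j)\le m-n(\mathrm{yes}(u,\sigma)).$$

Since $w^\tau$ has load $m$, this gives

$$n(\mathrm{yes}(u,\sigma))\le n(\mathrm{pick}(w,\pi_e(\sigma))).\tag{6.1}$$

Label each $u$ by some $\sigma$ with $n(\mathrm{yes}(u,\sigma))>0$. Label each $w$ by a uniformly random $\tau$ with $n(\mathrm{pick}(w,\tau))>0$. Use an arbitrary label when there is no candidate. The pick items form a chain, so $w$ has at most $m$ candidates. By (6.1), every good edge is satisfied with probability at least $1/M$.

Hence at most half of the edges are good. A point with the wrong load spoils at most $D$ edges, so there are at least $|E|/(2D)$ such points. Finally, $|X|\le(2(D+1)+6D)|E|\le10D|E|$. □

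*Proof of Theorem* 4. Put $M=\lceil2/\delta\rceil$. Apply Corollary 1 with $1/(2M)$, and then Lemma 5. Let $t=\lceil4M/(\gamma\delta)\rceil$.

Replace each attribute by its rank in $\{0,\dots,|X|-1\}$, breaking ties by a fixed linear extension of $X$. This preserves the order, and distinct points now differ in every attribute. Represent $(x_1,\dots,x_t)\in X^t$ by the vector $\sum_i|X|^{t-i}x_i\in\mathbb Z^3$. Two such vectors compare exactly as their first differing components do.

Order $V^t$ by the same lexicographic rule, and give $(x_1,\dots,x_t)$ the list $\prod_i\Lambda(x_i)$. The order $V^t$ depends only on $\delta$, and the construction is polynomial.

An item is now a sequence of $t$ original items. We claim that two sequences conflict exactly when their first differing items $(x,\alpha)$ and $(y,\beta)$ do. If $x=y$, then $\alpha$ and $\beta$ are incomparable by (a), and neither pair conflicts. If $x$ and $y$ are incomparable, neither pair conflicts. If $x\prec y$, then $\alpha\ne\beta$ by (a), and both pairs conflict exactly when $\alpha\succ\beta$. This proves the claim.

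If the game has value 1, the $t$th power of the antichain in (c) covers $X^t$.

Suppose that the value is at most $1/(2M)$, and let $A$ be a nonempty antichain of the new instance. Choose $x_1,\dots,x_t$ independently and uniformly. Let $Z_i$ count the distinct prefixes of length $i$ of members of $A$ that are located at $(x_1,\dots,x_i)$. Thus $Z_0=1$.

By the claim, the items that can follow a given prefix form an antichain. Given $x_1,\dots,x_i$ with $Z_i=m$, the variable $Z_{i+1}$ is therefore the load of a random point under $m$ antichains. By (b), its mean is at most $m$. By (d), it differs from $m$ with probability at least $\gamma$ when $1\le m\le M$.

Let $\Phi(z)=z(2M-z)$ for $0\le z\le M$, and $\Phi(z)=M^2$ for $z\ge M$. This function is concave and nondecreasing. For integers $1\le m<M$ and $z\ge0$ with $z\ne m$,

$$\Phi(z)\le\Phi(m)+\Phi'(m)(z-m)-1.$$

Consequently,

$$\mathbb E\,\Phi(Z_{i+1})\le\mathbb E\,\Phi(Z_i)-\gamma\Pr[1\le Z_i<M].$$

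Since $\Phi(Z_0)<2M$ and $\Phi\ge0$, some $i<t$ has $\Pr[1\le Z_i<M]\le2M/(\gamma t)$. Also $\Pr[Z_i\ge M]\le1/M$, because $\mathbb E Z_i\le1$. A covered point has $Z_i\ge1$, so the covered fraction is at most $2M/(\gamma t)+1/M\le\delta$. □

*Proof of Theorem* 2(ii) *and* (iii). For (iii), apply Theorem 4 with $\delta/2$ and record each item as one observation. The number of correct predictions is then the number of lists met.

For (ii), choose $\delta$ with $(1-\delta)\kappa>\rho$, and apply Theorem 4. For each $\Lambda\subseteq V$, form a class of new outcomes

$$\{o_\Lambda\}\cup\{(\alpha,\Lambda):\alpha\in\Lambda\},$$

and add one more class $\{\omega\}$. The only relations are $\omega\prec o_\Lambda$, and $(\alpha,\Lambda)\prec(\beta,\Lambda')$ for $\alpha\prec\beta$. An error costs 1 within a class and $\kappa$ between classes. This penalty is a metric.

Observe $o_{\Lambda(x)}$ once at each $x\in X$. Add $|X|$ new points above all of $X$, and observe $\omega$ once at each.

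If an antichain covers $X$, predict $(\alpha,\Lambda(x))$ for one of its items $(x,\alpha)$ at each $x$, and predict $\omega$ at the new points. This function is monotone and has penalty $|X|$.

In the other case, consider any monotone function. If it uses some $o_\Lambda$ on $X$, it cannot use $\omega$ at any new point, and it pays at least $\kappa|X|$. Otherwise the points of $X$ where it pays less than $\kappa$ are covered by an antichain of items, so it pays at least $(1-\delta)\kappa|X|$. Both amounts exceed $\rho|X|$. □

Thus, unless P = NP, the best ratio valid for all outcome orders and $\kappa$-bounded penalties on data without repeated vectors is exactly $\kappa$, whether there are three attributes or arbitrarily many. With contradictory observations at the same vector, our lower and upper bounds differ by at most $\frac12$. The exact ratio for three attributes in that case remains open.
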